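\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bL}{\bar L}
\newcommand{\norm}[1]{\|#1\|}

\title{A short proof of the upper bounds for\\ gradient-free optimization in additive models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Akhavan and Tsybakov showed that $T$ pairs of noisy evaluations suffice to minimize an additive $\beta$-H\"older function of $d$ variables with error of order $dT^{-(\beta-1)/\beta}$, under either the Polyak-\L{}ojasiewicz (PL) condition or strong convexity. We give a short, self-contained proof for the same algorithm, tuning and noise model. It consists of one lemma, followed by one telescoping sum for each of the two conditions. In the PL case, weighting the errors by the inverse squared step sizes removes both the case analysis and the auxiliary result on recursive inequalities. For $\beta\le 3$ the remainder term of the PL bound disappears. For larger $\beta$ this term contains a factor $1/\alpha$, where $\alpha$ is the PL constant, which arises in the original argument but is missing from the original statement. A separate counterexample shows that this factor cannot be omitted when $\beta>4$.
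\end{abstract}

\section{Introduction}

A function on $\R^d$ is additive if it can be written as $f(\bx)=\sum_{j=1}^d f_j(x_j)$. In nonparametric regression, this structure makes it possible to estimate $f$ at the one-dimensional rate \cite{Stone}. Here we are concerned with minimizing such a function from sequentially chosen noisy evaluations, when its components have H\"older smoothness $\beta\ge2$.

Optimization from noisy function values goes back to \cite{KW}. Kernel-based gradient estimators were introduced in \cite{PT}, where $T^{-(\beta-1)/\beta}$ was identified as the optimal dependence on the number of queries. The role of the dimension was studied in \cite{Shamir,BP,APT,ACPT}, among other works. For strongly convex functions, \cite{APT,ACPT} give a lower bound of order $dT^{-(\beta-1)/\beta}$, based on additive examples. When smoothness is measured in the operator norm and additivity is not assumed, \cite{ACPT} gives an upper bound of order $d^{2-2/\beta}T^{-(\beta-1)/\beta}$, recently shown to be sharp \cite{Zhang,Loginov}. For additive functions, Akhavan and Tsybakov \cite{AT} obtained the upper rate $dT^{-(\beta-1)/\beta}$ under either the PL condition or strong convexity. We know of no other proof of their bounds. Their argument has five lemmas. In the PL case it also treats the phases of constant and decreasing steps separately, distinguishes four cases according to the horizon and the switching time, and invokes a result on recursive inequalities \cite[Lemma~32]{ACPT}.

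The purpose of this note is to prove both upper bounds of \cite{AT} more simply. The main observation is that the switching time plays no role. The inverse step sizes $1/\eta_t$ have small increments throughout the run, so that after multiplication by $\eta_t^{-2}$ the error recursion telescopes from the first round to the last. The resulting sum is bounded through its last term, by an estimate that also serves in the strongly convex case. In addition, one integration over the randomization yields both the bias and the second moment of the gradient estimator. One term of the PL bound needs a correction, which is explained in Remark~\ref{rem:alpha}.

The tools are not new. The estimator, and the use of symmetry and independence to control it, are due to \cite{AT}. Telescoping with quadratic weights is used for decreasing steps under the PL condition in \cite{KNS} (see also \cite[Appendix~C]{KNS26}), and on the decreasing part of a two-phase schedule in \cite{Gower,Stich}. The one-step recursion for biased gradients is standard, see \cite{AS}. In the strongly convex case we keep, as \cite{AT} does, the averaging argument of \cite{LSB}.

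\section{Problem setup}

Let $\Theta\subseteq\R^d$ be closed and convex, and let $\mathrm{Proj}_\Theta$ be the projection onto $\Theta$ for the Euclidean norm $\norm{\cdot}$. We write $[n]=\{1,\dots,n\}$. Fix $\beta\ge2$ and $L,\bL,\alpha,\sigma>0$, and let $\ell$ be the largest integer strictly smaller than $\beta$.

\begin{definition}
A function $\phi:\R\to\R$ belongs to $\mathcal F_\beta(L)$ if it has $\ell$ derivatives and
\begin{equation}\label{eq:holder}
\Big|\phi(z)-\sum_{m=0}^{\ell}\frac{\phi^{(m)}(x)}{m!}(z-x)^m\Big|\le L|z-x|^\beta,\qquad x,z\in\R .
\end{equation}
It belongs to $\mathcal F_2'(\bL)$ if it has an $\bL$-Lipschitz derivative.
\end{definition}

Everywhere below, $f(\bx)=\sum_{j=1}^d f_j(x_j)$ with $f_j\in\mathcal F_2'(\bL)\cap\mathcal F_\beta(L)$. In particular, $\nabla f$ is $\bL$-Lipschitz.

\begin{definition}
We say that $f$ is $\alpha$-PL if it has a minimum $f^*$ on $\R^d$ and $\norm{\nabla f(\bx)}^2\ge2\alpha(f(\bx)-f^*)$ for all $\bx$. We say that $f$ is $\alpha$-strongly convex if, for all $\bx,\bx'$,
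\[
\langle\nabla f(\bx),\bx-\bx'\rangle\ge f(\bx)-f(\bx')+\frac\alpha2\norm{\bx-\bx'}^2 .
\]
\end{definition}

Let $U$ be uniform on $[-1,1]$. A kernel is a function $K:[-1,1]\to\R$ with
\begin{equation}\label{eq:K}
\E[UK(U)]=1,\qquad \E[U^mK(U)]=0\quad(0\le m\le\ell,\ m\ne1),\qquad \kappa:=\E[K^2(U)]<\infty .
\end{equation}
Put $\kappa_\beta=\E[|U|^\beta|K(U)|]$. The kernel integrals of \cite{AT} are thus normalized as expectations, which is how they enter the proofs there. The estimator below is the one analyzed in those proofs.

\begin{algo}\label{alg}
Fix $\bx_1\in\Theta$ and positive numbers $\eta_t,h_t$. In round $t\in[T]$, draw $\br_t$ uniformly from $[-1,1]^d$, observe
\[
y_t=f(\bx_t+h_t\br_t)+\xi_t,\qquad y_t'=f(\bx_t-h_t\br_t)+\xi_t',
\]
and set
\[
g_{t,j}=\frac{y_t-y_t'}{2h_t}K(r_{t,j})\quad(j\in[d]),\qquad \bx_{t+1}=\mathrm{Proj}_\Theta(\bx_t-\eta_t\bg_t).
\]
\end{algo}

\begin{assumption}\label{ass}
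For each $t\in[T]$, the vector $\br_t$ is independent of $(\bx_t,\xi_t,\xi_t')$, and $\E[\xi_t^2]\le\sigma^2$, $\E[(\xi_t')^2]\le\sigma^2$.
\end{assumption}

The first condition says exactly that $\br_t$ is independent of $\bx_t$ and, given $\bx_t$, of the noises. The noises may be biased and dependent across rounds.

\section{Statement of the results}

The letters $C,c$ stand for positive constants that depend only on $L,\bL,\beta,\sigma^2$ and the fixed kernel, unless stated otherwise. We begin with unconstrained minimization under the PL condition.

\begin{theorem}\label{thm:PL}
Let $f$ be $\alpha$-PL and let Assumption~\ref{ass} hold. Run Algorithm~\ref{alg} with $\Theta=\R^d$ and
\[
\eta_t=\min\Big(\frac4{\alpha t},\frac1{18\bL d\kappa}\Big),\qquad
h_t=\Big(\frac{3\bL\kappa\sigma^2}{2L^2\kappa_\beta^2\,\alpha s_t}\Big)^{\frac1{2\beta}},
\]
where $s_t=t$ if $\eta_t=4/(\alpha t)$ and $s_t=T$ otherwise. Then, with $C_0=\max(144\bL d\kappa/\alpha,1)$,
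\begin{equation}\label{eq:PL}
\E[f(\bx_T)-f^*]\le\frac{C_0}T\big(f(\bx_1)-f^*\big)
+C\frac d\alpha\Big((\alpha T)^{-\frac{\beta-1}\beta}+\frac d{\alpha T}(\alpha T)^{-\frac1\beta}\Big).
\end{equation}
If $\beta\le3$, the last summand in the parentheses can be deleted.
\end{theorem}

Comparing the two summands gives the following.

\begin{corollary}
In the setting of Theorem~\ref{thm:PL}, if $\beta\le3$ or $\alpha T\ge d^{\beta/2}$, then
\[
\E[f(\bx_T)-f^*]\le\frac{C_0}T\big(f(\bx_1)-f^*\big)+C\frac d\alpha(\alpha T)^{-\frac{\beta-1}\beta}.
\]
\end{corollary}

The next result is Theorem~2 of \cite{AT}, with the constant $36$ reduced to $16$.

\begin{theorem}\label{thm:SC}
Let $\Theta$ be compact and convex, let $f$ be $\alpha$-strongly convex with $\norm{\nabla f}\le G$ on $\Theta$, and let Assumption~\ref{ass} hold. Run Algorithm~\ref{alg} with
\[
\eta_t=\frac4{\alpha(t+1)},\qquad h_t=\Big(\frac{3\kappa\sigma^2}{2L^2\kappa_\beta^2\,t}\Big)^{\frac1{2\beta}},
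\]
and put $\bar\bx_T=\frac2{T(T+1)}\sum_{t=1}^Tt\bx_t$. Then, for every $\bx\in\Theta$,
\[
\E[f(\bar\bx_T)-f(\bx)]\le\frac{16G^2d\kappa}{\alpha T}+C\frac d\alpha\big(1+dT^{-\frac2\beta}\big)T^{-\frac{\beta-1}\beta}.
\]
\end{theorem}

\begin{corollary}
In the setting of Theorem~\ref{thm:SC}, if $T\ge d^{\beta/2}$, then
$\E[f(\bar\bx_T)]-\min_\Theta f\le C\frac d\alpha T^{-\frac{\beta-1}\beta}$, where $C$ also depends on $G$.
\end{corollary}

\begin{remark}\label{rem:alpha}
Theorem~1 of \cite{AT} is printed with $d/T$ in place of $d/(\alpha T)$ in the last summand of \eqref{eq:PL}. Its proof yields $d/(\alpha T)$. Indeed, the recursion there contains a term of order $\eta_t^2d^2h_t^2$, which for $\eta_t=4/(\alpha t)$ is of order $\big(\frac d{\alpha t}\big)^2(\alpha t)^{-1/\beta}$, and one factor $1/\alpha$ is lost in the line where $h_t$ is substituted.

Theorem~\ref{thm:PL} therefore contains what is proved in \cite{AT}, with the same dependence on $d$ and $T$ as the printed bound. It implies the printed bound itself whenever $\beta\le3$ or $\alpha\ge1$. In its full generality the printed bound is false, as the next proposition shows. We do not decide whether it holds uniformly in small $\alpha$ for $3<\beta\le4$, or for bounded kernels.
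\end{remark}

\begin{proposition}\label{prop}
For every $\beta>4$ and $\sigma>0$ there are $L,\bL$ and a kernel for which \eqref{eq:PL}, with $d/(\alpha T)$ replaced by $d/T$, fails for every constant $C$ independent of $\alpha,d,T,f$.
\end{proposition}

This proposition only justifies the form of \eqref{eq:PL}. The proofs of the theorems do not use it.

\section{Proofs}

The bias and the noise of $\bg_t$ are measured by
\[
B_t=d\big(\kappa_\beta Lh_t^{\beta-1}\big)^2,\qquad N_t=\kappa d\big(d\bL^2h_t^2+2\sigma^2h_t^{-2}\big).
\]
In both theorems, $h_T\le h_t\le(T/t)^{1/(2\beta)}h_T$. Since $\beta\ge2$, the ratios $B_t/B_T$ and $N_t/N_T$ are at most $(T/t)^{1-1/\beta}$. Comparison with $\int_0^T(T/t)^{1-1/\beta}dt=\beta T$ gives
\begin{equation}\label{eq:sums}
\sum_{t=1}^TB_t\le\beta TB_T,\qquad\sum_{t=1}^TN_t\le\beta TN_T .
\end{equation}

\begin{lemma}\label{lem}
Under Assumption~\ref{ass}, for every square integrable vector $\bv$ that is a function of $\bx_t$,
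\begin{align}
\E\norm{\bg_t}^2&\le4\kappa d\,\E\norm{\nabla f(\bx_t)}^2+N_t,\label{eq:var}\\
\E\langle\bv,\bg_t\rangle&\ge\E\langle\bv,\nabla f(\bx_t)\rangle-\tfrac14\E\norm{\bv}^2-B_t.\label{eq:bias}
\end{align}
\end{lemma}

\begin{proof}
Drop the index $t$, and let $\E_{\br}$ denote integration over $\br$ with $(\bx,\xi,\xi')$ fixed. We have $g_j=K(r_j)\big(\zeta+\sum_iD_i(r_i)\big)$, where $\zeta=(\xi-\xi')/(2h)$ and
\[
D_i(u)=\frac{f_i(x_i+hu)-f_i(x_i-hu)}{2h}=\frac12\int_{-u}^uf_i'(x_i+hz)\,dz .
\]
The integral shows that $|D_i|\le M_i:=|f_i'(x_i)|+\bL h/2$ on $[-1,1]$. Each $D_i$ is odd, so the independent variables $D_i(r_i)$ are centered. Integrating over the $r_i$ with $i\ne j$ gives
\begin{equation}\label{eq:moments}
\E_{\br}g_j=\E_{\br}\big[K(r_j)(\zeta+D_j(r_j))\big],\qquad
\E_{\br}g_j^2=\E_{\br}\Big[K^2(r_j)\Big((\zeta+D_j(r_j))^2+\sum_{i\ne j}D_i^2(r_i)\Big)\Big].
\end{equation}
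Hence
\[
\E_{\br}g_j^2\le2\kappa\Big(\zeta^2+\sum_iM_i^2\Big)\le\kappa\big(2\zeta^2+4\norm{\nabla f(\bx)}^2+d\bL^2h^2\big).
\]
As $\E\zeta^2\le\sigma^2/h^2$, this proves \eqref{eq:var}. By induction, it also shows that all $\bx_t$ and $\bg_t$ are square integrable.

By \eqref{eq:holder}, $\zeta+D_j(u)$ is within $Lh^{\beta-1}|u|^\beta$ of a polynomial in $u$ of degree at most $\ell$ with linear coefficient $f_j'(x_j)$. By \eqref{eq:K}, the kernel extracts this coefficient, so $|\E_{\br}g_j-f_j'(x_j)|\le\kappa_\beta Lh^{\beta-1}$. Thus $\norm{\E_{\br}\bg-\nabla f(\bx)}\le\sqrt B$, and \eqref{eq:bias} follows from $\norm{\bv}\sqrt B\le\frac14\norm{\bv}^2+B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:PL}]
Since $C_0\ge1$, we may take $T\ge2$. Let $\delta_t=\E[f(\bx_t)-f^*]$. The Lipschitz property of $\nabla f$ and Lemma~\ref{lem} with $\bv=\nabla f(\bx_t)$ give
\begin{align}
\delta_{t+1}&\le\delta_t-\eta_t\E\langle\nabla f(\bx_t),\bg_t\rangle+\tfrac12\bL\eta_t^2\,\E\norm{\bg_t}^2\notag\\
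&\le\delta_t-\eta_t\big(\tfrac34-2\bL\kappa d\eta_t\big)\E\norm{\nabla f(\bx_t)}^2+\eta_tB_t+\tfrac12\bL\eta_t^2N_t\notag\\
&\le(1-\alpha\eta_t)\delta_t+\eta_tB_t+\tfrac12\bL\eta_t^2N_t,\label{eq:rec}
\end{align}
where the last step uses $2\bL\kappa d\eta_t\le1/9$ and the PL condition.

Put $w_0=18\bL d\kappa$ and $w_t=1/\eta_t=\max(\alpha t/4,w_0)$. Since $0\le w_t-w_{t-1}\le\alpha/4$, we have $w_t^2-w_{t-1}^2\le\alpha w_t$. Multiplying \eqref{eq:rec} by $w_t^2$ therefore gives
\[
w_t^2\delta_{t+1}\le w_{t-1}^2\delta_t+w_tB_t+\tfrac12\bL N_t .
\]
Sum over $t\in[T-1]$ and use \eqref{eq:sums}. With $w=w_{T-1}\ge\max(w_0,\alpha T/8)$, we obtain
\[
\delta_T\le\frac{w_0^2}{w^2}\delta_1+\frac{\beta T}wB_T+\frac{\beta\bL T}{2w^2}N_T
\le\frac{144\bL d\kappa}{\alpha T}\delta_1+\frac{8\beta}\alpha\Big(B_T+\frac{4\bL N_T}{\alpha T}\Big).
\]
This is \eqref{eq:PL}, because $h_T$ is a constant multiple of $(\alpha T)^{-1/(2\beta)}$.

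For the additional claim, let $\beta\le3$, so that $\ell\le2$. The even Taylor terms cancel in $D_i$, and we may take $M_i=|f_i'(x_i)|+Lh^{\beta-1}$ in Lemma~\ref{lem}. The first term of $N_t$ then becomes $4\kappa dB_t/\kappa_\beta^2$, which contributes at most $\eta_tB_t/(9\kappa_\beta^2)$ to \eqref{eq:rec}. So the same summation applies with $B_t$ multiplied by a constant and $N_t$ replaced by $2\kappa d\sigma^2h_t^{-2}$. This removes the last summand of \eqref{eq:PL}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:SC}]
Let $a_t=\E\norm{\bx_t-\bx}^2$ and $\delta_t=\E[f(\bx_t)-f(\bx)]$. Then
\[
\delta_t+\frac\alpha4a_t-\frac{B_t}\alpha\le\E\langle\bx_t-\bx,\bg_t\rangle\le\frac{a_t-a_{t+1}}{2\eta_t}+\frac{\eta_t}2\E\norm{\bg_t}^2 .
\]
The left inequality combines strong convexity with \eqref{eq:bias} for $\bv=\alpha(\bx_t-\bx)$. The right one follows from $\norm{\bx_{t+1}-\bx}\le\norm{\bx_t-\eta_t\bg_t-\bx}$. Multiplying by $t$, inserting $\eta_t$ and using \eqref{eq:var}, we get
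\[
t\delta_t\le\frac\alpha8\big((t-1)t\,a_t-t(t+1)a_{t+1}\big)+\frac1\alpha\big(TB_t+8\kappa dG^2+2N_t\big).
\]
The first term on the right telescopes to a nonpositive number. By convexity of $f$ and \eqref{eq:sums},
\[
\E[f(\bar\bx_T)-f(\bx)]\le\frac2{T(T+1)}\sum_{t=1}^Tt\delta_t\le\frac{16G^2d\kappa}{\alpha T}+\frac{2\beta}\alpha\Big(B_T+\frac{2N_T}T\Big).
\]
It remains to recall that $h_T$ is a constant multiple of $T^{-1/(2\beta)}$.
\end{proof}

Both upper bounds are now proved.

\appendix
\section{The counterexample}

We prove Proposition~\ref{prop}. In the example, rare large values of the kernel throw coordinates onto an almost flat part of the objective, from which they return slowly. A related mechanism is used for stochastic gradient descent with heavy-tailed noise in \cite{FHL}. Below, $d$ is large, and $c,C$ do not depend on $d$.

\medskip\noindent\emph{Construction.}
As $\beta>4$, we can fix $\gamma\in(0,1/2)$ with $q:=(\frac12+\frac1\beta)/\gamma<\frac32$. Let $K(u)=|u|^{-\gamma}+P(u)$ for $u\ne0$ and $K(0)=0$, where $P$ is the polynomial of degree at most $\ell$ for which the moment conditions in \eqref{eq:K} hold. It exists because the Gram matrix of $1,u,\dots,u^\ell$ is invertible. Then $1\le\kappa<\infty$, and $\Prob(|K(U)|\ge z)\ge cz^{-1/\gamma}$ for $z\ge1$.

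Fix a nondecreasing $\theta\in C^\infty(\R)$ with $\theta(x)=x+x^2$ for $|x|\le1/4$ and $\theta(x)=\operatorname{sign}(x)$ for $|x|\ge1$. Set
\[
\varepsilon=d^{\frac1\beta-\frac12},\qquad\phi(x)=(\theta(x)+\varepsilon x)^2,\qquad f(\bx)=\sum_{j=1}^d\phi(x_j),\qquad\bx_1=0,\qquad\xi_t=\xi_t'=0 .
\]
We have $f(\bx_1)=f^*=0$ and $(\phi')^2\ge4\varepsilon^2\phi$, so $f$ is $\alpha$-PL for all $\alpha\le\varepsilon^2$. Since $\phi(x)=(1+\varepsilon|x|)^2$ for $|x|\ge1$, the derivatives of $\phi$ of orders $2,\dots,\ell+1$ are bounded uniformly in $d$. The remainder in \eqref{eq:holder} is then at most $C\min(|z-x|^\ell,|z-x|^{\ell+1})$. Hence $\phi\in\mathcal F_2'(\bL)\cap\mathcal F_\beta(L)$ for some $L,\bL\ge1$ independent of $d$.

Let $n=\lceil d/\varepsilon^2\rceil$. For each horizon $T\in[n,2n]$, use the tuning of Theorem~\ref{thm:PL} with $\alpha=d/T\in[\varepsilon^2/4,\varepsilon^2]$. It gives $\eta_t=\eta:=1/(18\bL d\kappa)$ and $h_t=h:=cd^{-1/(2\beta)}\le1/8$ for all $t\le T$. These values do not depend on $T$, so all the runs follow the same Markov chain. Suppose that \eqref{eq:PL} holds with $d/T$ in place of $d/(\alpha T)$. Applying it at each of these horizons gives
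\begin{equation}\label{eq:false}
\E f(\bx_t)\le Cd^{1-1/\beta}=C\sqrt d/\varepsilon,\qquad n\le t\le2n .
\end{equation}

\medskip\noindent\emph{One step.}
Let $\psi(x)=\max(|x|-2,0)$. This function is convex and $1$-Lipschitz, and $\psi\le\phi/\varepsilon$. Fix the current point $\bx$, let $x_j^+=x_j-\eta g_j$, and use the notation of the proof of Lemma~\ref{lem}. For every $j$,
\begin{equation}\label{eq:loss}
\E_{\br}\psi(x_j^+)-\psi(x_j)\ge-2\eta\varepsilon\phi(x_j).
\end{equation}
This is trivial if $|x_j|\le2$. Otherwise $\phi$ is quadratic on $[x_j-h,x_j+h]$, so \eqref{eq:moments} gives $\E_{\br}g_j=\phi'(x_j)$. Then \eqref{eq:loss} follows from Jensen's inequality and $|\phi'(x_j)|\le2\varepsilon\phi(x_j)$.

Next, let $J(\bx)=\{i:|x_i|\le1/8\}$ and suppose that $|J(\bx)|\ge d/2$. For $i\in J(\bx)$,
\[
D_i(u)=\phi'(x_i)u+(2+2\varepsilon+4x_i)h^2u^3,
\]
and therefore $\E_{\br}|D_i(r_i)|\ge h^2\min_{a\in\R}\E|U^3-aU|=ch^2$. Khintchine's inequality states that $\E|\sum_iZ_i|\ge3^{-1/2}\,\E\big[(\sum_iZ_i^2)^{1/2}\big]$ for independent symmetric $Z_i$. Together with the Cauchy--Schwarz inequality, it shows that $S_j=\sum_{i\ne j}D_i(r_i)$ satisfies
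\[
\E_{\br}|S_j|\ge(3d)^{-1/2}\sum_{i\ne j}\E_{\br}|D_i(r_i)|\ge c\sqrt d\,h^2 .
\]
Given $r_j$, the variable $x_j^+$ is a constant minus $\eta K(r_j)S_j$, where $S_j$ is symmetric and independent of $r_j$. Hence
\[
\E_{\br}\big[\,|x_j^+|\;\big|\;r_j\big]\ge\eta|K(r_j)|\,\E_{\br}|S_j|\ge c|K(r_j)|\,d^{-\frac12-\frac1\beta}.
\]
The right side exceeds $3$ with probability at least $cd^{-q}$, and on this event $\E_{\br}[\psi(x_j^+)\mid r_j]\ge1$. Since $\psi(x_j)=0$ for $j\in J(\bx)$, we conclude that
\begin{equation}\label{eq:gain}
\E_{\br}\psi(x_j^+)-\psi(x_j)\ge cd^{-q},\qquad j\in J(\bx).
\end{equation}

\medskip\noindent\emph{Conclusion.}
For $|x|>1/8$ we have $\phi(x)\ge(7/64)^2>1/100$, so $d-|J(\bx)|\le100f(\bx)$. By \eqref{eq:false} and Markov's inequality, $\Prob(|J(\bx_t)|\ge d/2)\ge1/2$ for $n\le t\le2n$. Put $\Psi_t=\sum_j\E\psi(x_{t,j})\ge0$. Then \eqref{eq:false}, \eqref{eq:loss} and \eqref{eq:gain} give
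\[
\Psi_{t+1}-\Psi_t\ge cd^{1-q}-2\eta\varepsilon\,\E f(\bx_t)\ge cd^{1-q}-Cd^{-1/2},\qquad n\le t<2n .
\]
On the other hand, $\Psi_{2n}\le\E f(\bx_{2n})/\varepsilon\le C\sqrt d/\varepsilon^2\le Cnd^{-1/2}$. Summing the $n$ increments yields $d^{1-q}\le Cd^{-1/2}$. Since $q<3/2$, this is impossible for large $d$. \qed

\end{document}
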